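# Optimal online learning rates for sampled-data trajectory tracking of underactuated vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aerial and underwater vehicles are exposed to forces that are hard to model but can be learned during operation. We determine how long tracking must remain inaccurate while they are learned. The unknown force depends on position and velocity and lies in a known ball of the Matérn reproducing kernel Hilbert space of smoothness $\nu>2$. Position and velocity are sampled, attitude and angular velocity are measured continuously, and noise and disturbances are bounded by $\eta$. The desired trajectory is bounded, has four bounded derivatives, and requires a thrust bounded away from zero. For every cycle time, a randomized Gaussian process controller with bounded inputs keeps the tracking error below any small $\varepsilon\ge C\eta$, except during an expected total time $O(\varepsilon^{-12/(2\nu+7)})$. It needs neither acceleration data nor excitation. If $\eta\ge\varepsilon^{3/2}$ and hovering is strictly admissible, no sampled-data controller with bounded thrust and finite preview has a better worst-case order, even with exact force measurements.

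## I. Introduction

Multirotors, many underwater robots and small satellites can apply torque about every axis but force along only one. Backstepping and flatness-based designs make such vehicles follow a position trajectory when the model is exact [1], [2]. The forces exerted by the surrounding air or water, however, are rarely known. Feedback can suppress them only as fast as position and velocity are measured, which motivates learning them during operation.

Beckers, Colombo, Hirche and Pappas [3] combine backstepping with an online oracle such as a Gaussian process (GP). Assuming continuous state measurements, acceleration data and finitely many updates, they bound the ultimate tracking error by a multiple of the largest prediction error. How quickly learning improves tracking is left open. For matched uncertainties and continuous state measurements, vanishing errors are obtained by event-triggered learning from exact derivative data [4], by episodic learning [5], and by kernel adaptive control [6]. Finite mistake bounds for compactly parametrized systems are given in [7], and episodic regret bounds from derivative data in [8]. Lower bounds and minimax regret for kernel models are studied in discrete-time reinforcement learning [9], [10]. To our knowledge, the optimal rate for continuous-time tracking from sampled states has not been determined.

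This article determines that rate for the vehicle model of [3]. Let $T(\varepsilon)$ be the total time, in one infinite run, during which the tracking error exceeds $\varepsilon$. For forces of Matérn smoothness $\nu>2$, we prove
$$\inf_{\text{controllers}}\ \sup_{\text{instances}}\ \mathbb E\,T(\varepsilon)\asymp\varepsilon^{-\gamma},\qquad \gamma=\frac{12}{2\nu+7}.\tag{1}$$
This holds for perturbation levels $\varepsilon^{3/2}\le\eta\le\varepsilon/C$, smooth references with a thrust margin, and vehicles whose net weight exceeds that margin. The controllers have a fixed cycle time, a fixed number $M\ge3$ of samples per cycle, finite preview and a sufficiently large thrust limit. Faster sampling therefore changes only the constants. The bounded unknown torque is rejected by a continuously running attitude loop and is not learned.

Tracking turns out to be easier than prediction. With one cycle of preview, any oracle can be forced to mispredict the force along the reference by more than $\varepsilon$ for a time of order $\varepsilon^{-12/(2\nu+6)}$. An analysis that bounds the tracking error by the pointwise prediction error thus cannot reach (1).

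Our oracle learns integrals of the force along flown paths, as occupation kernel methods do [11]. Such integrals gain half a derivative, a fact familiar from the ray transform [12]. We show that the gain persists for vehicle paths, although they may come to rest. A further factor comes from updating where errors occur, as in target-dependent greedy interpolation [13]. We also use a determinant argument as in [14], space dilation as in [15], sampling at the time of largest predicted variance [8], and switching through a finite cover of models [16]. The lower bound uses an overlap estimate in the style of Córdoba [17].

Section II formulates the problem. Section III presents the oracle, the controller and the upper bound. Section IV constructs the worst case.

## II. Problem Setting

Consider a rigid body of unit mass with position $p\in\mathbb R^3$, velocity $v=\dot p$, attitude $R\in SO(3)$, angular velocity $\omega$ and inertia $J\succ0$. The inputs are a torque $\tau$ and a thrust $u$ along a body-fixed unit vector $e$. With $x=(p,v)$,
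$$\begin{aligned}\ddot p&=Reu+f_0+f(x)+w(t),\\ \dot R&=R\check\omega,\\ J\dot\omega&=J\omega\times\omega+\tau+f_\omega(x,R,\omega),\end{aligned}\tag{2}$$
where $\check\omega$ is the cross-product matrix. The constant $f_0$ is the known net weight. The functions $f,f_\omega$ are unknown, and $w$ is a disturbance.

Let $\mathcal H$ be the space of $\mathbb R^3$-valued functions whose components lie in the reproducing kernel Hilbert space of a Matérn kernel of smoothness $\nu>2$ on $\mathbb R^6$. Its norm is equivalent to that of the Sobolev space $H^{\nu+3}$ [18]. The constants $D,u_0>0$ and $\eta\in[0,1]$ below are known.

**Assumption 1.** The force $f$ lies in $\mathcal B=\{\varphi\in\mathcal H:\|\varphi\|\le D\}$. The function $f_\omega$ is continuous and $|f_\omega|\le D$.

By Sobolev embedding, $\mathcal B$ is bounded in $C^2(\mathbb R^6)$.

**Assumption 2.** The desired position $p_d\in C^4$ satisfies $|p_d^{(i)}|\le D$ for $0\le i\le4$. With $x_d=(p_d,\dot p_d)$,
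$$|\ddot p_d-f_0-f(x_d)|\ge u_0\quad\text{for all }t\ge0.$$
Moreover, $|x(0)|,|\omega(0)|\le D$. The initial attitude is arbitrary.

**Assumption 3.** The disturbance $w(t)$ and the error of each measurement of $x$ have norm at most $\eta$. Both may depend arbitrarily on the past of the closed loop.

Fix a cycle time $h>0$, and put $t_k=kh$ and $I_k=[t_k,t_{k+1}]$. A *sampled-data controller* with $M$ samples and preview $P\ge1$ acts as follows. At $t_k$ it knows the previous measurements and the reference up to $t_{k+P}$, and it may draw random numbers. It selects input laws for $I_k$, which may depend on time and on the continuously measured $(R,\omega)$. It also selects at most $M$ instants in $I_k$ at which $x$ is measured. These measurements are available at $t_{k+1}$.

The tracking error is $z=x-x_d$, and the performance measure is
$$T(\varepsilon)=\operatorname{meas}\{t\ge0:|z(t)|>\varepsilon\}.$$
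Throughout, $|\cdot|$ is the Euclidean norm. Positive constants $C,c$ may change from line to line. They depend on the kernel and on $D,u_0,f_0,J,h$, but not on $\varepsilon$, $\eta$, time or the instance. We set $\alpha=(2\nu+1)/12$, so that
$$\gamma=\frac2{2\alpha+1},\qquad 2-\gamma=2\alpha\gamma.\tag{3}$$

### A. Equivalent system

With the virtual input $g=Reu$, the translation obeys
$$\dot x=Ax+B\big(g+f_0+f(x)+w\big),\qquad A=\begin{bmatrix}0&\mathrm{Id}\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\ \mathrm{Id}\end{bmatrix}.\tag{4}$$
Underactuation restricts $g$, since its direction must turn smoothly and is singular at $g=0$. The next lemma realizes any smooth command, with a small offset near the singularity.

**Lemma 1.** Let $\bar g\in C^2([h,\infty))$ and its first two derivatives be bounded by a known constant. Suppose that $\bar g|_{I_k}$ is known at $t_k$, and that $\bar g(h),\dot{\bar g}(h)$ are known at time $0$. For each $\kappa\in(0,1]$ there are input laws with $u=0$ on $[0,h)$ that realize
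$$g=\bar g+d,\qquad |d|\le7\kappa,\qquad t\ge h.$$
The signals $u\ge0$, $\tau$ and $\omega$ have uniform bounds, which may depend on $\kappa$. If $k\ge2$ and $|\bar g|\ge u_0/2$ on $I_{k-1}\cup I_k$, then $d=0$ on $I_k$.

*Proof.* The curve $\bar g(I_k)$ has bounded length, so its $2\varrho$-neighborhood has volume $O(\varrho^2)$. Fix $\varrho\le u_0/4$ so small that this is less than the volume of a ball of radius $\kappa$. Then some $d_k$ with $|d_k|\le\kappa$ satisfies $|\bar g+d_k|\ge2\varrho$ on $I_k$. Take $d_k=0$ whenever possible. Choose $d_0$ in the same way for the single point $\bar g(h)$.

Join $\bar g(t_k)+d_{k-1}$ to $\bar g(t_k)+d_k$ by a radial segment and a shortest circular arc about the origin, at the smaller of the two radii. This path has length at most $3|d_k-d_{k-1}|\le6\kappa$ and stays at distance at least $2\varrho$ from the origin. Let $\bar g(t_k)+d(t)$ traverse it smoothly, resting at both ends and at the corner. Do this during a fixed initial part of $I_k$ on which $\bar g$ moves by at most $\varrho$, and keep $d=d_k$ afterwards. Then $g=\bar g+d$ has two bounded derivatives and $|g|\ge\varrho$.

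Put $u=|g|$ and $n_g=g/|g|$. For $t\ge h$ define
$$\dot R_c=R_c\check\omega_c,\qquad \omega_c=R_c^\top(n_g\times\dot n_g),\qquad R_c(h)e=n_g(h).$$
Then $R_ce=n_g$, and $\dot\omega_c=R_c^\top(n_g\times\ddot n_g)$ is bounded. On $I_0$, connect $(R(0),\omega(0))$ to $(R_c(h),\omega_c(h))$ with bounded $\dot\omega_c$. Apply the unit-vector law [19]
$$\tau=J\dot\omega_c-J\omega\times\omega-(D+1)\frac{\omega-\omega_c}{|\omega-\omega_c|},$$
understood in the sense of Filippov. The function $(\omega-\omega_c)^\top J(\omega-\omega_c)$ starts at zero and cannot increase. Hence $\omega=\omega_c$ and $R=R_c$. ∎

## III. Learning-based control

In each cycle, the controller plans a force that brings the current model back to the reference. The oracle compares three measurements with the predicted motion and corrects the model. We describe the learning part first.

### A. Learning

At $t_k$, $k\ge1$, the controller holds a model $\hat f_k\in\mathcal B$ and a measurement $y_k$ of $x(t_k)$, and it fixes $g$ on $I_k$. Let $\hat x$ and $x^f$ solve (4) on $I_k$ from $y_k$ with $w=0$, under the fields $\hat f_k$ and $f$, respectively. Put
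$$\Delta_k=x^f-\hat x.$$
This function is unknown to the controller, but it is determined at $t_k$. By Grönwall's inequality, there is $\eta_1=C\eta$ such that the state and each measurement $y(t)$ satisfy
$$|x(t)-x^f(t)|\le\eta_1,\qquad |y(t)-x^f(t)|\le\eta_1.\tag{5}$$

**Property 1.** The paths $x,x_d,\hat x,x^f$ stay in a closed ball $\mathcal X\subset\mathbb R^6$ and have accelerations bounded by $C$. Neither bound depends on $\kappa$, $\eta$ or the models $\hat f_k\in\mathcal B$.

We verify this property in Section III-C. Until $\kappa$ is fixed there, the constants $C$ do not depend on it.

Path integrals can be approximated by $n$ linear functionals with error $n^{-\alpha}$, as the next lemma shows. The corresponding order for point values is $n^{-\nu/6}$.

**Lemma 2.** For each $n\ge1$ there is a subspace $\mathcal V_n\subset\mathcal H$ of dimension at most $n$ such that
$$\int_0^h|\varphi(x(t))|\,\mathrm dt\le Cn^{-\alpha}\|\varphi\|\qquad\text{for all }\varphi\perp\mathcal V_n,$$
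for every path $x=(p,\dot p)$ that obeys the bounds of Property 1.

*Proof.* Let $K$ be a set on which $|v|\ge v_0$, where $0<v_0\le C$. We claim that the time $h_K$ spent in $K$ satisfies
$$h_K\le C\operatorname{diam}(K)/v_0^2.\tag{6}$$
Split $[0,h]$ into at most $C/v_0$ intervals on which the velocity varies by at most $v_0/2$. If the path meets $K$ during such an interval, it advances in one fixed direction with speed at least $v_0/2$ throughout that interval. It therefore spends at most $2\operatorname{diam}(K)/v_0$ of the interval in $K$. This proves (6).

Enclose $\mathcal X$ in $[-W,W]^6$, where $W\ge1$ is a power of two. For $\delta\in(0,1]$ put $\delta_j=\delta\,4^{-j/(2\nu+1)}$, and let $j_0$ be the first $j\ge0$ with $4^j\delta_j\ge1$. Divide the enclosing cube into the shells
$$2^{-j-1}W<|v|_\infty\le2^{-j}W,\qquad j<j_0,$$
and the core $|v|_\infty\le2^{-j_0}W$, which receives the index $j_0$. Partition region $j$ into dyadic cubes of side comparable to $\delta_j$. This is possible because $\delta_j\le4^{1-j}$ for $j\le j_0$. Since $12/(2\nu+1)<3$, the number of cubes is at most
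$$C\sum_j8^{-j}\delta_j^{-6}\le C\delta^{-6}.$$
Each cube $K$ of region $j$ has $h_K\le C4^j\delta_j$. This follows from (6) in the shells and from $h_K\le h$ in the core. Writing $\delta_K$ for the side of $K$, we obtain $h_K\delta_K^{2\nu}\le C\delta^{2\nu+1}$.

Require that all moments of $\varphi$ of degree less than $\nu+3$ vanish on every cube. These are at most $C\delta^{-6}$ continuous linear conditions. On a unit cube, the $H^{\nu+3}$ norm of a function with these vanishing moments is bounded by a multiple of its top-order seminorm. This is the Bramble–Hilbert inequality, valid also for fractional orders [20]. Scaling and Sobolev embedding give
$$\sup_K|\varphi|\le C\delta_K^\nu|\varphi|_{H^{\nu+3}(K)}.$$
The squared seminorms sum to at most $C\|\varphi\|^2$, and $\sum_Kh_K=h$. By Cauchy–Schwarz,
$$\int_0^h|\varphi(x(t))|\,\mathrm dt\le C\Big(\sum_Kh_K^2\delta_K^{2\nu}\Big)^{1/2}\|\varphi\|\le C\delta^{\nu+1/2}\|\varphi\|.$$
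Take $\delta=Cn^{-1/6}$ for large $n$, and $\mathcal V_n=\{0\}$ for the remaining $n$. ∎

### B. Gaussian process as oracle

The measured states depend nonlinearly on $f$, and $h$ need not be small. We therefore localize the model. By the Arzelà–Ascoli theorem, $\mathcal B$ is covered by finitely many closed convex sets
$$\mathcal B_i=\{\varphi\in\mathcal B:\|\varphi-\varphi_i\|_{C^1(\mathcal X)}\le\kappa/2\},\qquad\varphi_i\in\mathcal B.$$
The cycles $k\ge1$ are grouped into *epochs*, which use these sets in cyclic order. An epoch with set $\mathcal B_i$ starts from the model $\hat f_k=\varphi_i$ and the precision operator $\Lambda_k=\mathrm{Id}$ on $\mathcal H$. We write $\|\varphi\|_\Lambda^2=\langle\varphi,\Lambda\varphi\rangle$.

For $t\in I_k$, define $L_k(t):\mathcal H\to\mathbb R^6$ by $L_k(t)\varphi=\xi(t)$, where
$$\dot\xi=\big(A+B\,\partial\hat f_k(\hat x)\big)\xi+B\varphi(\hat x),\qquad\xi(t_k)=0,\tag{7}$$
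and $\partial$ denotes the Jacobian. Set
$$\sigma_k^2(t)=\|L_k(t)\Lambda_k^{-1}L_k(t)^*\|,\qquad \lambda_*=\eta^{2-\gamma},\qquad\lambda_k=\max\Big\{\lambda_*,\max_{I_k}\sigma_k^2\Big\}.$$
We have $\lambda_k>0$ even for $\eta=0$, since $L_k(\cdot)$ is not identically zero.

The state is measured at three instants: $t_{k+1}$, a maximizer of $\sigma_k$, and an instant $\theta_k$ drawn uniformly from $I_k$, independently of the past. Stack the three residuals $y(t)-\hat x(t)$ into $r_k\in\mathbb R^{18}$, and the three operators $L_k(t)$ into $L_k$.

Put $\zeta=10\eta_1$. An *update* takes place if $\lambda_k>\lambda_*$ or $|r_k|>\zeta$. In that case,
$$\begin{aligned}F_k(\varphi)&=\|\varphi-\hat f_k\|_{\Lambda_k}^2+\lambda_k^{-1}\big|r_k-L_k(\varphi-\hat f_k)\big|^2,\\ \hat f_{k+1}&=\operatorname*{arg\,min}_{\varphi\in\mathcal B_i}F_k(\varphi),\qquad Q_k=F_k(\hat f_{k+1}),\\ \Lambda_{k+1}&=\Lambda_k+\lambda_k^{-1}L_k^*L_k.\end{aligned}\tag{8}$$
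Otherwise the model and the precision are kept, and $Q_k=0$. If the epoch ends with cycle $k$, the new model and precision are then replaced by the initial values of the next epoch.

**Remark 1.** Without the constraint, (8) is GP conditioning on linear observations with noise variance $\lambda_k$. Here that variance follows the current predictive variance down to the floor $\lambda_*$.

Since $\|L_k\Lambda_k^{-1}L_k^*\|\le3\lambda_k$, we have $\Lambda_{k+1}\preceq4\Lambda_k$. The unconstrained minimum of $F_k$ is $r_k^\top(\lambda_k\mathrm{Id}+L_k\Lambda_k^{-1}L_k^*)^{-1}r_k$. With $\iota_k$ the indicator of an update, it follows that, before any replacement,
$$\iota_k|r_k|^2\le4\lambda_kQ_k,\qquad\|\hat f_{k+1}-\hat f_k\|_{\Lambda_{k+1}}^2\le4Q_k.\tag{9}$$

**Lemma 3.** For every positive $\lambda\ge\lambda_*$, each epoch contains at most $C\lambda^{-1/(2\alpha)}$ cycles with $\lambda_k>\lambda$.

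*Proof.* Take any $N$ such cycles. Each has an update, and $\lambda_k=\max\sigma_k^2$. At the maximizing instant $t$, apply $L_k(t)^*$ to a unit top eigenvector of $L_k(t)\Lambda_k^{-1}L_k(t)^*$. The resulting $\ell_k\in\mathcal H$ satisfies
$$\langle\ell_k,\Lambda_k^{-1}\ell_k\rangle=\lambda_k,\qquad\ell_k\otimes\ell_k\preceq L_k^*L_k.$$
Add the selected terms $\lambda_k^{-1}\ell_k\otimes\ell_k$ to the identity in chronological order. The partial sum preceding term $k$ is at most $\Lambda_k$. By the rank-one determinant formula, each term at least doubles the determinant. Thus $S=\sum\ell_k\otimes\ell_k$ satisfies $\det(\mathrm{Id}+S/\lambda)\ge2^N$.

By (7), $|\langle\ell_k,\varphi\rangle|\le C\int_{I_k}|\varphi(\hat x)|\,\mathrm dt$. Hence $\|\ell_k\|\le C$, and Lemma 2 gives $\operatorname{dist}(\ell_k,\mathcal V_n)\le Cn^{-\alpha}$. The eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $S$ therefore obey $\sum_{j>n}\mu_j\le CNn^{-2\alpha}$, and so $\mu_j\le CNj^{-2\alpha-1}$. Comparison with an integral yields
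$$N\log2\le\sum_{j\ge1}\log\Big(1+\frac{CN}{\lambda j^{2\alpha+1}}\Big)\le C\Big(\frac N\lambda\Big)^{1/(2\alpha+1)}.$$
Solving for $N$ proves the claim. ∎

**Lemma 4.** There is a constant $Z$ such that the following holds for small $\kappa$ and any causal rule for ending epochs. If an epoch uses a set containing $f$, then the sum of its $Q_k$ has expectation at most $Z/2$, conditionally on the past at its start.

*Proof.* In such an epoch, $\|f-\hat f_k\|_{C^1(\mathcal X)}\le\kappa$, so $|\Delta_k|\le C\kappa$ by Grönwall's inequality. The function $\Delta_k$ solves (7) with $\varphi=f-\hat f_k$ and an additional forcing of size
$$|f(x^f)-f(\hat x)-\partial\hat f_k(\hat x)\Delta_k|\le\kappa|\Delta_k|+C|\Delta_k|^2\le C\kappa|\Delta_k|.$$
Put $\bar\Delta_k^2=h^{-1}\int_{I_k}|\Delta_k|^2\mathrm dt$. For small $\kappa$,
$$|\Delta_k(t)-L_k(t)(f-\hat f_k)|\le\bar\Delta_k/20\qquad\text{on }I_k.$$
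By (5), the observation error $e_k=r_k-L_k(f-\hat f_k)$ then satisfies
$$|e_k|^2\le3(\bar\Delta_k/20+\eta_1)^2\le0.015\,\bar\Delta_k^2+0.06\,\zeta^2.$$

Let $\mathbb E_k$ denote expectation given the past at $t_k$, before $\theta_k$ is drawn. The random instant relates the unobserved quantity $\bar\Delta_k$ to the data:
$$\bar\Delta_k^2=\mathbb E_k|\Delta_k(\theta_k)|^2\le2\,\mathbb E_k|r_k|^2+2\eta_1^2\le2\,\mathbb E_k[\iota_k|r_k|^2]+2.02\,\zeta^2.$$
Hence $|e_k|^2\le0.03\,\mathbb E_k[\iota_k|r_k|^2]+0.091\,\zeta^2$. The update rule gives $\iota_k\zeta^2\le\iota_k|r_k|^2+\zeta^2\mathbf 1_{\{\lambda_k>\lambda_*\}}$. Therefore
$$\mathbb E_k[\iota_k|e_k|^2]\le\tfrac18\mathbb E_k[\iota_k|r_k|^2]+\zeta^2\mathbf 1_{\{\lambda_k>\lambda_*\}}.\tag{10}$$

Consider the Lyapunov function $V_k=\|f-\hat f_k\|_{\Lambda_k}^2$, with $V_{k+1}$ evaluated before any replacement. The quadratic part of $F_k$ is given by $\Lambda_{k+1}$, and $f$ lies in the convex set over which $F_k$ is minimized. At an update, this implies
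$$V_{k+1}+Q_k\le F_k(f)=V_k+|e_k|^2/\lambda_k.$$
Together with (9) and (10), we obtain
$$\mathbb E_k\big[V_{k+1}+\tfrac12Q_k\big]\le V_k+\frac{\zeta^2}{\lambda_k}\mathbf 1_{\{\lambda_k>\lambda_*\}}.$$
The last term vanishes for $\eta=0$. For $\eta>0$, Lemma 3 and (3) bound its sum over the epoch by $C\eta^2\lambda_*^{-1-1/(2\alpha)}=C$. Since $V_k$ is nonnegative and starts at no more than $4D^2$, summation proves the lemma. ∎

### C. Tracking control

Set $\hat f_0=0$, and measure $x(t_1)$ at the end of the initial cycle. Fix a smooth function $\chi$ on $[0,h]$ that equals $1$ near $0$ and $0$ near $h$. On $I_k$, $k\ge1$, compute
$$\begin{aligned}\ddot q&=\ddot p_d+\hat f_k(q,\dot q)-\hat f_{k-1}(x_d),\qquad(q,\dot q)(t_k)=y_k,\\ \bar p&=p_d+\chi(t-t_k)(q-p_d),\qquad\bar x=(\bar p,\dot{\bar p}),\\ \bar g&=\ddot{\bar p}-f_0-\hat f_k(\bar x),\end{aligned}\tag{11}$$
and realize $\bar g$ by Lemma 1. The plan $\bar x$ runs from $y_k$ to $x_d(t_{k+1})$. If $d=0$ on $I_k$, then $\hat x=\bar x$.

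An epoch ends with cycle $k$ if either

- (a) the sum of its $Q_j$, $j\le k$, exceeds $Z$, or
- (b) $k$ is not its first cycle and $\min_{I_k}|\bar g|<u_0/2$.

**Lemma 5.** For any models $\hat f_k\in\mathcal B$, the command (11) satisfies the hypotheses of Lemma 1. Property 1 holds with a ball $\mathcal X$ that also contains $\bar x$.

*Proof.* On both sides of $t_k$, and to the right of $t_1$, the command locally equals $\ddot p_d-f_0-\hat f_{k-1}(x_d)$. It is therefore $C^2$ across cycle boundaries, and its initial data are known at time $0$.

We bound the signals by induction over cycles. The measurement $y_1$ is bounded. On $I_k$, the difference $x-\bar x$ starts with norm at most $\eta$, and its acceleration $f(x)-\hat f_k(\bar x)+d+w$ is bounded independently of $y_k$. Since $\bar x(t_{k+1})=x_d(t_{k+1})$, we get $|y_{k+1}|\le C$, again independently of $y_k$.

The first line of (11), differentiated twice, now bounds $q$ and its first four derivatives. This bounds $\bar x$, and it bounds $\bar g$ together with two derivatives. The bounds on $x,\hat x,x^f$ follow from (4). Only the $C^2$ bound on $\mathcal B$, $|d|\le7$ and $\eta\le1$ were used. ∎

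**Theorem 1.** Let $h>0$ be arbitrary, and let Assumptions 1–3 hold. There are $\kappa,\eta_0,C>0$ such that, for $0\le\eta\le\eta_0$, the controller (8), (11), which has $M=3$ and $P=1$, guarantees the following.

1. The signals $x,\omega,u,\tau$ are bounded by $C$, and $u\ge0$.
2. For every $\varepsilon\in(0,1]$ with $\varepsilon\ge C\eta$,
$$\mathbb E\,T(\varepsilon)\le C\varepsilon^{-12/(2\nu+7)}.$$
3. If $\eta>0$, the expected number of updates is at most $C\eta^{-12/(2\nu+7)}$.
4. If $\eta=0$, then $z(t)\to0$ almost surely, and $\mathbb E\int_0^\infty|z|^r\mathrm dt<\infty$ for every $r>12/(2\nu+7)$.

**Remark 2.** The controller does not depend on $\varepsilon$. For $\eta>0$, finiteness of the number of updates is a conclusion, whereas it is assumed in [3]. For $\eta=0$ and $\nu>5/2$, the tracking error is almost surely absolutely integrable.

The proof bounds the number of epochs and then the cost of each epoch. The second step does not require the epoch's set to contain $f$.

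*Proof.* Claim 1 follows from Lemmas 1 and 5. We choose $\kappa$ small enough for Lemma 4 and for the two conditions below, and set $\eta_0=\kappa$.

*Number of epochs.* Suppose that the current set contains $f$ and that $k$ is not the first cycle of the epoch. On $I_{k-1}$, the model error, the offset and the perturbations are all $O(\kappa)$. Grönwall's inequality gives $|y_k-x_d(t_k)|\le C\kappa$. Since $|\hat f_k-\hat f_{k-1}|\le\kappa$ on $\mathcal X$, (11) shows that $q-p_d$ and its first two derivatives are $O(\kappa)$. Thus
$$\big|\bar g-\big(\ddot p_d-f_0-f(x_d)\big)\big|\le C\kappa\le u_0/2,$$
and rule (b) cannot apply. By Lemma 4 and Markov's inequality, rule (a) ends such an epoch with conditional probability at most $1/2$. The sets are used cyclically, so the expected number of epochs is at most twice the size of the cover.

*Error in one cycle.* For a cycle that is neither first nor last in its epoch, put
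$$m_k^2=\lambda_k(Q_{k-1}+Q_k).$$
By (9), $|r_k|\le\zeta+2m_k$.

Call a cycle *regular* if it is neither among the first three nor the last of its epoch. If $k$ is regular, rule (b) and Lemma 1 give $d=0$ on $I_{k-1}\cup I_k$. Hence $\hat x=\bar x$ in both cycles, and $|y_k-x_d(t_k)|\le|r_{k-1}|$.

Let $\tilde f=\hat f_k-\hat f_{k-1}$. We have
$$\ddot q-\ddot p_d=\hat f_k(q,\dot q)-\hat f_k(x_d)+\tilde f(x_d),$$
so the integral form of Grönwall's inequality yields
$$\sup_{I_k}|\hat x-x_d|\le C|r_{k-1}|+C\sup_{t\in I_k}\Big|\int_{t_k}^t\tilde f(x_d)\,\mathrm ds\Big|.$$
The function $\tilde f$ is $\kappa$-Lipschitz on $\mathcal X$. Replacing $x_d$ by $\hat x$ in the integral therefore costs at most $C\kappa\sup_{I_k}|\hat x-x_d|$, which is absorbed on the left for small $\kappa$. Integrating (7) and using (9),
$$\sup_{t\in I_k}\Big|\int_{t_k}^t\tilde f(\hat x)\,\mathrm ds\Big|\le C\sup_{t\in I_k}|L_k(t)\tilde f|\le C\sqrt{\lambda_k}\,\|\tilde f\|_{\Lambda_k}\le Cm_k.$$
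With (5), every regular cycle thus satisfies
$$|z(t)|\le|\Delta_k(t)|+C(\eta+m_{k-1}+m_k),\qquad t\in I_k.\tag{12}$$

*Counting.* By rule (a), the $Q_k$ of an epoch sum to at most $Z$ if its last cycle is omitted. Let $s>0$ with $s\ge\eta$, and put $\lambda=s^{2-\gamma}\ge\lambda_*$. Separate the cycles with $\lambda_k>\lambda$ from the others. Lemma 3 and (3) give, in every epoch,
$$\#\{k:m_k>s\}\le C\lambda^{-1/(2\alpha)}+2Z\lambda/s^2\le Cs^{-\gamma}.\tag{13}$$
Let $\varepsilon\ge C\eta$ with $C$ large. By (13), the second term of (12) exceeds $\varepsilon/2$ in at most $C\varepsilon^{-\gamma}$ cycles per epoch.

For the first term, recall that $\Delta_k$ is determined before $\theta_k$ is drawn. Therefore
$$\mathbb E\sum_{k\ge1}\operatorname{meas}\{t\in I_k:|\Delta_k(t)|>\varepsilon/2\}=h\,\mathbb E\,\#\{k\ge1:|\Delta_k(\theta_k)|>\varepsilon/2\}.$$
A cycle counted on the right has $|r_k|>\varepsilon/2-\eta_1$. It is either irregular or has $m_k>\varepsilon/8$. Each epoch has at most four irregular cycles, and $I_0$ contributes at most $h$. Inequality (13) and the bound on the number of epochs prove claim 2.

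For $\eta>0$, an update with $\lambda_k=\lambda_*$ has $Q_k\ge\zeta^2/(4\lambda_*)$. An epoch therefore contains at most
$$C\lambda_*^{-1/(2\alpha)}+4Z\lambda_*/\zeta^2+1\le C\eta^{-\gamma}$$
updates, which proves claim 3.

For $\eta=0$, claim 2 holds for all $\varepsilon\in(0,1]$. Since $z$ is bounded, $\mathbb E\int|z|^r\mathrm dt=\int_0^\infty r\varepsilon^{r-1}\mathbb E\,T(\varepsilon)\,\mathrm d\varepsilon$ is finite for $r>\gamma$. Since $z$ is Lipschitz, it tends to zero almost surely. ∎

**Remark 3.** The theorem concerns the order in $\varepsilon$. The finite cover can be very large, and we make no claim about computation time or the size of $C$. If a prior model in $\mathcal B$ is known to be accurate to $\kappa/2$ in $C^1(\mathcal X)$, a single set suffices.

## IV. Worst-case example

We now construct a force field with fine random structure and a reference that crosses it along random arcs. Constants in this section may also depend on $M$, $P$ and the thrust limit $\bar u$.

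**Theorem 2.** Suppose that $|f_0|>u_0$, and fix $h,M,P,\bar u$. There are $c,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $\eta\ge\varepsilon^{3/2}$, then every sampled-data controller with $|u|\le\bar u$ has an instance satisfying Assumptions 1–3 on which
$$\mathbb E\,T(\varepsilon)\ge c\,\varepsilon^{-12/(2\nu+7)}.$$
This remains true if $f_\omega=0$, every sample returns $x$ and $f(x)$ exactly, and the controller may evaluate $f$ at $c\varepsilon^{-12/(2\nu+7)}$ points before the flight.

Theorems 1 and 2 together give (1). We first describe the reference and prove a geometric lemma.

Time is divided into blocks of $P+1$ cycles. During the first $P$ cycles of a block, $p_d=0$. In the final *test cycle*, with local time $t\in[0,h]$,
$$p_d(t)=b\,\chi_1(t)\big(\beta_0+\beta_1t+\beta_2t^2/2\big).$$
The smooth cutoff $\chi_1$ is compactly supported in $(0,h)$ and equals $1$ on $[h/5,3h/5]$. The parameter $\beta=(\beta_0,\beta_1,\beta_2)$ is uniform on $[1,2]^9$ and independent between blocks. Fix $b>0$ so small that the derivative bounds of Assumption 2 hold and $|\ddot p_d|\le(|f_0|-u_0)/2$.

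Let $\mathcal K$ be the compact set of all possible states $x_d(t)$ with $t\in[h/5,3h/5]$. Take a smooth, nonnegative, compactly supported function $\psi$ whose integer translates sum to one on $\mathbb R^6$. Let $\Psi(x)$ be the vector of those functions $\psi(x/\delta-i)$, $i\in\mathbb Z^6$, whose supports meet $\mathcal K$. It has at most $C\delta^{-6}$ components and Lipschitz constant at most $C/\delta$. For small $\delta$, it is supported in $\{|v|\ge b\}$.

**Lemma 6.** For $s\in[h/5,2h/5]$, put $\ell=\int_s^{s+h/5}\Psi(x_d(t))\,\mathrm dt$. There is $c_0>0$ such that $|\ell|\ge c_0\sqrt\delta$ for every $\beta$. For every fixed subspace $\mathcal V$ with orthogonal projection $\Pi_{\mathcal V}$,
$$\mathbb E|\Pi_{\mathcal V}\ell|^2\le C\delta^4\sqrt{\dim\mathcal V}.$$

*Proof.* The components of $\ell$ sum to $h/5$, and at most $C/\delta$ of them are nonzero. This gives the first claim.

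Let $\ell'$ and $x_d'$ come from an independent copy $\beta'$. Cauchy–Schwarz for the Frobenius inner product gives
$$\mathbb E|\Pi_{\mathcal V}\ell|^2\le\sqrt{\dim\mathcal V}\,\big(\mathbb E\langle\ell,\ell'\rangle^2\big)^{1/2}.\tag{14}$$
We have $0\le\langle\ell,\ell'\rangle\le\Omega$, where $\Omega$ is the area of the set of $(t,t')\in[s,s+h/5]^2$ with $|x_d(t)-x_d'(t')|\le C\delta$.

The velocity difference is affine in $(t,t')$, with partial derivatives $b\beta_2$ and $-b\beta_2'$. Hence $\Omega\le C\delta^2/|\beta_2\times\beta_2'|$. Given $\beta_2$ and $\beta'$, the point $x_d(t)$ has a bounded density on $\mathbb R^6$, so $\mathbb E[\Omega\mid\beta_2,\beta']\le C\delta^6$. It follows that
$$\mathbb E\,\Omega^2\le C\delta^8\,\mathbb E|\beta_2\times\beta_2'|^{-1}\le C\delta^8,$$
because the inverse distance to a line is locally integrable in $\mathbb R^3$. Insert this into (14). ∎

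*Proof of Theorem 2.* The small constants $c_1,c_2,c_3$ are chosen below, and $\delta$ is then taken sufficiently small.

*The field.* Let $Y$ be a standard Gaussian vector, independent of the reference and of the controller's random numbers. Put
$$f(x)=a\langle Y,\Psi(x)\rangle\,(0,0,1)^\top,\qquad a=c_1\delta^{\nu+3},\qquad\varepsilon=c_2a\sqrt\delta.$$
The last relation defines $\delta$ and gives $\delta^{-6}\asymp\varepsilon^{-\gamma}$. The vehicle starts at rest at the origin, and $f_\omega=0$.

Scaling and bounded overlap give $\|\langle Y,\Psi\rangle\|_{H^j}\le C\delta^{3-j}|Y|$ for integer orders $j$. Interpolation then gives $\|f\|\le Cc_1\delta^3|Y|$. The event
$$G=\{|Y|\le C\delta^{-3},\ |Y|_\infty\le\log(1/\delta)\}$$
has probability at least $0.9$ for a suitable $C$. On $G$, Assumption 1 holds for small $c_1$, and
$$|f|\le Ca\log(1/\delta),\qquad|\partial f|\le Ca\delta^{-1}\log(1/\delta).$$
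In particular, Assumption 2 holds on $G$.

*The disturbance.* Since $f_\omega=0$, the force $Reu$ on $I_k$ is determined at $t_k$. Let $\tilde x$ be the path from $x(t_k)$ under this force with $f=w=0$. Choose
$$w=f(\tilde x)-f(x),\qquad\text{so that}\qquad\ddot p=Reu+f_0+f(\tilde x).\tag{15}$$
On $G$, we have $|x-\tilde x|\le Ca\log(1/\delta)$. Consequently,
$$|w|\le C\delta^{2\nu+5}\log^2(1/\delta)\le\varepsilon^{3/2},$$
because $2\nu+5>\frac32(\nu+\frac72)$. Thus Assumption 3 holds on $G$. We use (15) to define the closed loop for all $Y$, but count tracking errors only on $G$.

*The information.* Give the controller every $x(t_k)$ in addition to its samples. By (15), a state sample reveals at most two linear functionals of $Y$, and a force value reveals one more. The coefficient vector of each is determined by earlier information. By successive Gaussian conditioning, the conditional law of $Y$ is Gaussian with covariance $\mathrm{Id}-\Pi_{\mathcal V}$, where $\mathcal V$ is the span of the coefficient vectors revealed so far.

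Consider the first $n=\lfloor c_3\delta^{-6}\rfloor$ blocks, and allow up to $n$ evaluations before the flight. Throughout these blocks, $\dim\mathcal V\le Cc_3\delta^{-6}$.

*One block.* Fix one of these blocks. Let $T'$ be its contribution to $T(\varepsilon)$, and let $\mathcal V$ be the span at its start. The block's parameter $\beta$ is still outside the preview at that time, so it is independent of $\mathcal V$. Draw $s$ uniformly from $[h/5,2h/5]$, independently of everything else. For small $c_3$, Lemma 6 and Markov's inequality give
$$\mathbb P\{\operatorname{dist}(\ell,\mathcal V)\ge c_0\sqrt\delta/2\}\ge0.9.\tag{16}$$

For a small constant $\mu>0$, let $E$ be the event that both of the following hold:

- During the first $P$ cycles, neither $\tilde x$ nor a sampled state meets the support of $\Psi$.
- In the test cycle, the set $U=\{t:|\tilde x-x_d|>\delta^2\}$ has measure at most $\mu$.

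This event is determined at the start of the test cycle.

On $G\setminus E$, we have $T'\ge\mu$. Indeed, if the first condition fails, the speed reaches $b/2$ while the reference is at rest. As the acceleration is bounded, the speed exceeds $b/4>\varepsilon$ for a fixed positive time within these cycles, and we take $\mu$ smaller than that time. If the second condition fails, then $|z|\ge\delta^2-Ca\log(1/\delta)>\varepsilon$ on $U$.

On $E$, the span is still $\mathcal V$ when the test cycle starts. Put $\tilde\ell=\int_s^{s+h/5}\Psi(\tilde x)\,\mathrm dt$. By (6), each component of $\int_U\Psi(\tilde x)\,\mathrm dt$ is at most $C\delta$. The components are nonnegative and sum to at most $\mu$, so this vector has norm at most $C\sqrt{\delta\mu}$. The same holds with $x_d$ in place of $\tilde x$. Using the Lipschitz bound on $\Psi$ outside $U$, we get
$$|\tilde\ell-\ell|\le C\delta+C\sqrt{\delta\mu}\le c_0\sqrt\delta/4$$
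for small $\mu$ and $\delta$.

The third component of $v(s+h/5)-v(s)$ is a known number plus $a\langle Y,\tilde\ell\rangle$. On the intersection of $E$ with the event in (16), it is conditionally Gaussian with standard deviation at least $ac_0\sqrt\delta/4$. If $|z(s)|\le\varepsilon$ and $|z(s+h/5)|\le\varepsilon$, it must lie in a known interval of length $4\varepsilon$. For small $c_2$, this has conditional probability at most $0.1$.

Thus, with probability at least $0.7$, the event $G$ occurs together with one of $T'\ge\mu$, $|z(s)|>\varepsilon$ or $|z(s+h/5)|>\varepsilon$. Markov's inequality and the uniform distribution of $s$ give
$$0.7\le\Big(\frac1\mu+\frac{10}h\Big)\mathbb E[T'\mathbf 1_G].$$

Summing over the $n$ blocks yields $\mathbb E[T(\varepsilon)\mathbf 1_G]\ge c\delta^{-6}$. Some fixed $Y\in G$ and some fixed reference therefore give at least this expectation over the controller's random numbers. ∎

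The same construction separates prediction from tracking.

**Corollary 1.** In the setting of Theorem 2 with $P=1$, let $\hat f_k$ be any estimate formed at $t_k$. There is an instance on which
$$\mathbb E\sum_k\operatorname{meas}\{t\in I_k:|f(x_d(t))-\hat f_k(x_d(t))|>\varepsilon\}\ge c\,\varepsilon^{-12/(2\nu+6)}.$$

*Proof.* Make every cycle a test cycle. Since $P=1$, its parameter $\beta$ is independent of the span $\mathcal V$ at its start. Replace $\ell$ by $\Psi(x_d(s))$. Then $|\ell|\ge c$ and $\mathbb E\langle\ell,\ell'\rangle^2\le C\delta^6$. By (14), for small $c_3$ we have $\operatorname{dist}(\ell,\mathcal V)\ge c$ with probability at least $0.9$ in each of the first $n$ cycles.

On this event, the third component of $f(x_d(s))$ has conditional standard deviation at least $ca$. Now put $\varepsilon=c_2a$. For small $c_2$, the event $G$ and a prediction error above $\varepsilon$ at $s$ occur together with probability at least $0.7$. The bound $|w|\le\varepsilon^{3/2}$ still holds on $G$. Average over $s$, sum over the cycles, and use $\delta^{-6}\asymp\varepsilon^{-6/(\nu+3)}$. ∎

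**Remark 4.** For the common choice $\nu=5/2$, the optimal time of inaccurate tracking has order $\varepsilon^{-1}$. The worst-case time of inaccurate prediction has order at least $\varepsilon^{-12/11}$. Guaranteeing a uniform model error of $\varepsilon$ on $\mathcal X$, the quantity used in [3], requires at least of order $\varepsilon^{-12/5}$ point values, since a bump of unit norm and width $\delta$ has height of order $\delta^\nu$.

## Conclusion

For an underactuated vehicle with a Matérn force field of smoothness $\nu>2$, sampled translational feedback and a continuously running attitude loop, the minimax time of inaccurate tracking has order $\varepsilon^{-12/(2\nu+7)}$ under the conditions of Theorems 1 and 2. A GP oracle trained on path integrals attains this order at every cycle time, with three state samples per cycle and bounded inputs. The lower bound uses finite preview and a disturbance of size at most $\varepsilon^{3/2}$. Whether it persists with unlimited preview or with no disturbance remains open.
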